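# Function classes admitting a distribution-free Hungarian construction in mean square

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the uniformly bounded function classes for which, under every distribution, the empirical process can be coupled with its Gaussian counterpart at rate $n^{-1/2}$ with a distribution-free constant. The error is measured in mean square, with the supremum over the class outside the expectation. Up to absolute factors, the best constant is the cumulative squared error of predicting the values of a function in the class linearly from its earlier values. The same quantity governs the sequential empirical process. The underlying result is a two-sided estimate, in terms of Kolmogorov widths, for the quadratic Wasserstein error in the central limit theorem. For independent vectors in $\mathbb R^d$ bounded by $\beta$, with arbitrary covariances, it gives the rate $\beta\sqrt{d/n}$ without a logarithm.

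Let $x_1,\dots,x_n$ be independent random elements of a standard Borel space $\mathcal X$ with laws $P_1,\dots,P_n$, and let $B_i$ be independent $P_i$-Brownian bridges. For bounded measurable $f$ and $k\le n$ put

$$S_k(f)=\sum_{i\le k}\big(f(x_i)-P_if\big),\qquad K_k(f)=\sum_{i\le k}B_i(f).$$

When the laws agree, $n^{-1/2}S_k(f)$ is the sequential empirical process and $n^{-1/2}K_k(f)$ is the Kiefer-Müller process. Time-dependent functions are included by regarding $(i/n,x_i)$ as the observation. A coupling is a joint distribution of $(x_i)$ and $(B_i)$. The letters $c,C$ denote positive absolute constants.

For uniform observations and indicators of intervals, Komlós, Major and Tusnády [10] constructed a coupling with uniform error $S_k-K_k=O(\log^2n)$; see also [3]. Koltchinskii [9] and Rio [16] treated function classes through Haar expansions, and Grama and Nussbaum [7] treated function-indexed partial sums. Jähnisch and Nussbaum [8] stressed that the comparison of statistical experiments needs only one coupling that is accurate for each $f$ separately. For Lipschitz functions on the unit square and uniform $x_i$, they obtained an error $O(\log^7n)$ in this sense, with exponential tails.

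These results leave open which property of a class determines the error once the supremum is moved outside. We answer this question for the mean square error and the least favorable distribution. For a uniformly bounded class $\mathcal F$ of measurable functions, define

$$\Lambda_n(\mathcal F)=\sup_{z_0,\dots,z_n\in\mathcal X}\ \inf_{(c_{ji})}\ \sup_{f\in\mathcal F}\ \sum_{j=1}^n\Big(f(z_j)-\sum_{i<j}c_{ji}f(z_i)\Big)^2,\tag{0.1}$$

where $\sum_{i<j}c_{ji}=1$ for each $j$. Thus the values of an unknown $f$ are revealed at known points, without noise, and each is predicted linearly from the earlier ones. Put $\Lambda_\infty=\sup_n\Lambda_n$.

**Theorem 1** *Let $\mathcal F$ be uniformly bounded and $n\ge1$. For all $P_1,\dots,P_n$ there is a coupling such that*

$$\sup_{f\in\mathcal F}E|S_n(f)-K_n(f)|^2\le C\Lambda_n(\mathcal F).$$

*Conversely, there is a finitely supported $P$ such that, for $P_1=\dots=P_n=P$, every coupling satisfies*

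$$\sup_{f\in\mathcal F}E|S_n(f)-K_n(f)|^2\ge c\max\Big\{\Lambda_{\lfloor\sqrt n\rfloor}(\mathcal F),\ \frac{\Lambda_n(\mathcal F)}{\log\log 3n}\Big\}.$$

Consequently the optimal error, maximized over all $n$ and all laws, lies between $c\Lambda_\infty(\mathcal F)$ and $C\Lambda_\infty(\mathcal F)$. The normalized processes admit the distribution-free rate $n^{-1/2}$ if and only if $\Lambda_\infty(\mathcal F)<\infty$. Treating all times at once costs one logarithm.

**Theorem 2** *Let $\mathcal F$ be uniformly bounded, $n\ge2$ and $P_1=\dots=P_n=P$. For every $P$ there is a coupling such that*

$$\max_{k\le n}\sup_{f\in\mathcal F}E|S_k(f)-K_k(f)|^2\le C\Lambda_n(\mathcal F)\log n.$$

*For some finitely supported $P$, the left side is at least $c\Lambda_{\lfloor n^{1/4}\rfloor}(\mathcal F)\log n$ under every coupling.*

Unlike the results of [8], these are second moment bounds, and we do not claim exponential tails. A particular distribution may also allow a better coupling than the least favorable one.

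To compute $\Lambda_n$, let $M$ be a bounded set in a Hilbert space. Its Kolmogorov width $d_k(M)$ is the infimum of $\sup_{y\in M}\operatorname{dist}(y,U)$ over affine subspaces $U$ of dimension at most $k$. Write

$$w_n(M)=\sum_{k=0}^{n-1}d_k(M)^2.$$

For a finitely supported probability $\pi$ on $\mathcal F$, let $M_\pi\subset L^2(\pi)$ consist of the evaluations $f\mapsto f(x)$, $x\in\mathcal X$. We shall show that

$$\sup_\pi w_n(M_\pi)\le\Lambda_n(\mathcal F)\le C\sup_\pi w_n(M_\pi).\tag{0.2}$$

For the $L$-Lipschitz class on the unit square, a grid gives $d_k(M_\pi)^2\le CL^2/(k+1)$. The root mean square error in the setting of [8] is therefore $O(L\sqrt{\log n})$, for arbitrary laws of the $x_i$.

Next take the functions on $[0,1]$ bounded by 1 and having modulus of continuity $\omega(t)=t^{1/2}(\log(e/t))^{-\gamma}$, $\gamma\ge0$. Here $\Lambda_n\asymp_\gamma\sum_{k\le n}\omega(1/k)^2$. A grid gives the upper bound. For the lower bound, take a finite Schauder series with independent signs and heights $c_\gamma\omega(2^{-r})$ at level $r$. When the dyadic points are revealed level by level, each value contains a new independent sign. So the least favorable error in Theorem 1 has order $\log n$ at Hölder smoothness $1/2$, and it is bounded exactly when $\gamma>1/2$.

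Finally, let $\mathcal F$ be the unit ball of a reproducing kernel Hilbert space $H$ with kernel bounded by $\beta^2$. Then $M_\pi$ lies in the image of a ball of radius $\beta$ under an operator $H\to L^2(\pi)$ of Hilbert-Schmidt norm at most 1. Hence $\Lambda_\infty\le C\beta^2$, whatever the entropy of $\mathcal F$.

The statistical use is the one described in [8] and [13]. Suppose $|f|\le1$ on $\mathcal F$ and $n\ge16$. Consider the experiments indexed by $f$ with likelihood ratios

$$\prod_{i\le n}\big(1+n^{-1/2}(f(x_i)-P_if)\big)\qquad\text{and}\qquad\exp\big(n^{-1/2}K_n(f)-EK_n(f)^2/2n\big).$$

Both ratios have second moments at most $e$. By Theorem 1 and Taylor's formula, their logarithms are within $C\sqrt{(1+\Lambda_n)/n}$ in $L^2$. The ratios are then that close in $L^1$, up to a constant, and the same bound follows for Le Cam's distance $\Delta$.

Theorems 1 and 2 rest on an estimate for random vectors. Let $W$ be the quadratic Wasserstein distance, written for vectors as well as their laws.

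**Theorem 3** *Let $M$ be a bounded subset of a separable Hilbert space, and let $Y_1,\dots,Y_n$ be independent with values in $M$. Put $S=\sum_i(Y_i-EY_i)$, and let $G$ be centered Gaussian with the covariance of $S$. Then*

$$W(S,G)^2\le Cw_n(M).$$

*There are identically distributed, finitely valued $Y_i\in M$ for which*

$$W(S,G)^2\ge c\max\Big\{w_{\lfloor\sqrt n\rfloor}(M),\ \frac{w_n(M)}{\log\log3n},\ \max_{1\le k\le n}k\,d_{k-1}(M)^2\Big\}.\tag{0.3}$$

The two bounds have the same order whenever $d_k\asymp(k+1)^{-\alpha}$, $\alpha\ge0$. For $|Y_i|\le\beta$ in $\mathbb R^d$ we obtain

$$W(n^{-1/2}S,n^{-1/2}G)\le C\beta\sqrt{d/n}.$$

For identically distributed vectors, Zhai [22] proved this with an extra factor $\log n$ and showed that $\beta\sqrt{d/n}$ cannot be improved. Eldan, Mikulincer and Zhai [5] reduced the factor to $\sqrt{\log n}$. Bonis [2] obtained bounds without a logarithm for identity covariance. Simultaneous coordinatewise bounds are studied by Ruan [18].

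The proof symmetrizes the sum, replaces the resulting signs by normal variables, and then removes the randomness of the covariance. The signs are replaced in groups of geometrically decreasing size. The main point is to choose the groups so that their errors lie in almost orthogonal subspaces, which prevents a logarithm from accumulating.

Several ingredients have precedents. Replacement under Gaussian smoothing appears in [22] and [6], and Hermite expansions in [2]. The interpolation in Lemma 2 follows Peyre [15]. Counting by log-determinants is familiar from [20], and greedy selection is compared with widths in [4]. Repeated halving by the theorem of [11] is used in [12]. The minimax step is related to [14], and the third moment obstruction to [17].

We use two published results. The first follows from [1, Theorem 8.3.1], applied to the field $E(v_u\mid X_u)$.

**(A)** Let $X_u$, $0\le u\le1$, be square integrable Euclidean vectors with weakly continuous laws. If $\frac d{du}EF(X_u)=E\langle v_u,\nabla F(X_u)\rangle$ for all $F\in C_c^\infty$, then $W(X_0,X_1)\le\int_0^1\|v_u\|_2\,du$.

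The second is [11, Corollary 1.5], after adding short vectors to complete the sum to the identity.

**(B)** If $\sum_iu_iu_i^T\preceq I$ and $|u_i|^2\le\eta$, the indices can be split into two sets on each of which $\sum u_iu_i^T\preceq(2^{-1/2}+\eta^{1/2})^2I$.

Until the end of Lemma 4, $M$ is a bounded set in a finite-dimensional space $H$, and $A$ is the closure of $(M-M)/2$. Put $\delta_r=d_{2^r-1}(M)$. Choose linear spaces $U_r$ of dimension at most $2^r-1$ such that $M$ is within $\delta_r$ of a translate of $U_r$, with $U_r=H$ for large $r$. Let $V_r$ be the orthogonal complement of $U_0+\dots+U_r$ in $U_0+\dots+U_{r+1}$, and let $\Pi_r$ be the projection onto $V_r$. Then

$$H=\bigoplus_{r\ge0}V_r,\qquad \dim V_r\le2^{r+1},\qquad\sum_{s\ge r}|\Pi_sa|^2\le\delta_r^2\quad(a\in A).\tag{0.4}$$

By monotonicity of the widths,

$$Q:=\sum_r2^r\delta_r^2\le2\sum_kd_k(M)^2.$$

**Lemma 1** *Let $u>0$, and let $\nu$ be a finite measure on $A$ of mass $k/u$ such that $\log\det(I+\int aa^Td\nu)\ge k/2$. Then*

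$$k\le\kappa(u):=8\sum_{r:\ \delta_r^2>u/8}2^r\big(32+\log(1+\delta_r^2/u)\big).$$

*The $r$-th term has integral at most $C2^r\delta_r^2$ in $u$. In particular, $\int_0^\infty\kappa(u)\,du\le CQ$.*

*Proof.* Let $R$ be the first index with $\delta_R^2\le u/8$, and put $N_r=2^{r+1}$. Apply Fischer's determinant inequality to the blocks $V_0,\dots,V_{R-1}$ and their orthogonal complement. With (0.4) and the arithmetic-geometric mean inequality, it gives

$$\frac k2\le\sum_{r<R}N_r\log\Big(1+\frac k{N_r}\frac{\delta_r^2}u\Big)+\frac k8.$$

If $R=0$, then $k=0$. Otherwise use $\log(1+xy)\le\sqrt x+\log(1+y)$ and

$$\sum_{r<R}\sqrt{kN_r}\le4\sqrt{kN_{R-1}}\le k/8+32N_{R-1}.$$

This proves $k\le\kappa(u)$. The integrals are bounded by substituting $u=\delta_r^2v$. ∎

*Proof of (0.2).* Let $\lambda_n(M)$ be the supremum over $y_0,\dots,y_n\in M$ of

$$\sum_{j=1}^n\operatorname{dist}\big(y_j,\operatorname{aff}(y_0,\dots,y_{j-1})\big)^2.$$

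Choosing nearly farthest points successively gives $\lambda_n\ge w_n$.

For the converse, put $a_j=(y_j-y_0)/2$. Let $k(u)$ count the $a_j$ whose squared distance from the span of their predecessors exceeds $u$, and give each of these vectors mass $1/u$. Added in order, each at least doubles the determinant in Lemma 1. Hence $k(u)\le\min(n,\kappa(u))$. For $2^J\le n<2^{J+1}$, the displayed sum is therefore

$$4\int_0^\infty k(u)\,du\le32n\delta_J^2+C\sum_{r<J}2^r\delta_r^2\le Cw_n(M).$$

It remains to see that $\Lambda_n(\mathcal F)=\sup_\pi\lambda_n(M_\pi)$. Fix the points in (0.1). The loss is convex in $(c_{ji})$ and linear in the matrix $(f(z_i)f(z_j))$. Apply the minimax theorem [19] on the closed convex hull of these matrices, which is compact. The infimum over $(c_{ji})$ is concave in the matrix, so its supremum is unchanged on passing to the relative interior. There every matrix comes from a finitely supported $\pi$, and the infimum is the above sum of squared distances in $L^2(\pi)$. ∎

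**Lemma 2** *Let $a_1,\dots,a_n$ be independent random vectors in $A$. Put $\widehat\Gamma=\sum_ia_ia_i^T$ and $\Gamma=E\widehat\Gamma$. Then*

$$E\,W\big(N(0,\widehat\Gamma),N(0,\Gamma)\big)^2\le CQ.$$

*Proof.* Work on the range of $\Gamma$, which contains the $a_i$ almost surely. On symmetric matrices define $L_\Gamma B=\Gamma B+B\Gamma$. Fix $\widehat\Gamma$, and put $D=\widehat\Gamma-\Gamma$ and $\Gamma_u=\Gamma+uD$.

By Gaussian integration by parts, (A) applies to $X_u\sim N(0,\Gamma_u)$ with $v_u=(L_{\Gamma_u}^{-1}D)X_u$. Since $L_{\Gamma_u}\succeq(1-u)L_\Gamma$,

$$\|v_u\|_2^2=\tfrac12\langle D,L_{\Gamma_u}^{-1}D\rangle\le\frac{\langle D,L_\Gamma^{-1}D\rangle}{2(1-u)}.$$

Thus the squared distance is at most $2\langle D,L_\Gamma^{-1}D\rangle$.

Let $\mu$ be the sum of the laws of the $a_i$, and put $\varphi_a(t)=a^T(I+t\Gamma)^{-1}a$. Independence gives

$$E\langle D,L_\Gamma^{-1}D\rangle\le\int\langle aa^T,L_\Gamma^{-1}aa^T\rangle\,d\mu=\int\!\!\int_0^\infty(a^Te^{-t\Gamma}a)^2dt\,d\mu\le\int\!\!\int_0^\infty\varphi_a(t)^2dt\,d\mu.$$

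Fix $u>0$. Let $T(a)$ be the length of the interval $\{t\ge0:\varphi_a(t)>u\}$, which is bounded in $a$. Put

$$k(u)=u\int T\,d\mu,\qquad R_t=\int\min(t,T(a))\,aa^Td\mu.$$

As $R_t\preceq t\Gamma$, for almost every $t$ we have

$$\frac d{dt}\log\det(I+R_t)=\int_{T(a)>t}a^T(I+R_t)^{-1}a\,d\mu\ge u\,\mu(T>t).$$

Hence $\log\det(I+R_\infty)\ge k(u)$. Lemma 1 with $d\nu=T\,d\mu$ yields $k(u)\le\kappa(u)$. Finally,

$$\int\!\!\int_0^\infty\varphi_a(t)^2dt\,d\mu=2\int_0^\infty k(u)\,du\le CQ.\qquad∎$$

From now on $\varepsilon_i$ are fair signs and $g_i$ are standard normal variables, all independent.

**Lemma 3** *Let $\Theta$ be positive definite, and let $N\sim N(0,\Theta)$ be independent of the $\varepsilon_i,g_i$. Suppose that fixed vectors $b_i$ satisfy $\sum_ib_ib_i^T\preceq3\Theta$ and $b_i^T\Theta^{-1}b_i\le1/8$. Then*

$$W\Big(N+\sum_i\varepsilon_ib_i,\ N+\sum_ig_ib_i\Big)^2\le C\int_0^\infty\sum_i\big(b_i^T(\Theta+tI)^{-1}b_i\big)^3dt.$$

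*Proof.* Let $\sigma$ be the law of $\varepsilon_1$ minus the law of $g_1$. Take independent $z_i$, each a sign with probability $u$ and normal otherwise, and put $X_u=N+\sum_iz_ib_i$. Write

$$e_h(x)=\exp\big(h^T\Theta^{-1}x-\tfrac12h^T\Theta^{-1}h\big).$$

Differentiating the product law of the $z_i$ and shifting $N$ gives

$$\frac d{du}EF(X_u)=E\big[F(X_u)\Psi_z(N)\big],\qquad\Psi_z=\sum_i\int e_{(y-z_i)b_i}\,\sigma(dy).$$

The bound $1/8$ ensures square integrability, and also absolute convergence of the expansion below. For fixed $z$, the function $\Psi_z$ has mean zero under $N(0,\Theta)$.

Let $\mathcal L=\Delta-\langle\Theta^{-1}x,\nabla\rangle$, with semigroup $T_t$. Integration by parts in $N$ shows that (A) applies with $v_u=\nabla(-\mathcal L)^{-1}\Psi_z(N)$. With inner products in $L^2(N(0,\Theta))$,

$$E(|v_u|^2\mid z)=\int_0^\infty\langle\Psi_z,T_t\Psi_z\rangle\,dt.$$

Mehler's formula gives $\langle e_h,T_te_{h'}\rangle=\exp(h^T\Theta^{-1}e^{-t\Theta^{-1}}h')$. Put

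$$p_{ij}(t)=b_i^T\Theta^{-1}e^{-t\Theta^{-1}}b_j,\qquad m_q(z)=\int(y-z)^q\sigma(dy).$$

Since $\sigma$ annihilates polynomials of degree at most three,

$$\langle\Psi_z,T_t\Psi_z\rangle=\sum_{q\ge4}\frac1{q!}\sum_{i,j}m_q(z_i)m_q(z_j)p_{ij}(t)^q.$$

We have $0\preceq(p_{ij})\preceq3I$. The Schur product theorem therefore gives $(p_{ij}^q)\preceq3\operatorname{diag}(p_{ii}^{q-1})$. The even moments of a sign are at most those of a normal variable, so

$$Em_q(z_i)^2\le4E(\sqrt2g_1)^{2q}\le4^{q+1}q!.$$

Using $p_{ii}\le1/8$, we obtain $E\langle\Psi_z,T_t\Psi_z\rangle\le C\sum_ip_{ii}(t)^3$. It remains to note that $\Theta^{-1}e^{-t\Theta^{-1}}\preceq(\Theta+tI)^{-1}$. ∎

**Lemma 4** *For any finite family of fixed vectors $a_i\in A$,*

$$W\Big(\sum_i\varepsilon_ia_i,\ \sum_ig_ia_i\Big)^2\le CQ.$$

*Proof.* We first show that every index set $\mathcal I$ of size $m\ge1$ contains a set $\mathcal J$ of size at least $m/4$ with the following property. The vectors

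$$X=\sum_{\mathcal I}g_ia_i,\qquad X'=\sum_{\mathcal I\setminus\mathcal J}g_ia_i+\sum_{\mathcal J}\varepsilon_ia_i$$

have a coupling for which, simultaneously for all $r$,

$$E|\Pi_r(X-X')|^2\le C2^r\delta_r^2\min(2^r/m,\ m/2^r)^{1/2}.\tag{0.5}$$

Discard the spaces $V_r$ with $\delta_r=0$, and set

$$\alpha_r=2^{-r}\max(2^r/m,\ m/2^r)^{1/2},\qquad T=\sum_r\alpha_r^{1/2}\delta_r^{-1}\Pi_r,\qquad b_i=Ta_i.$$

Then $|\Pi_rb_i|^2\le\alpha_r$, and (0.5) will follow from $W(TX,TX')\le C$.

Put $\Gamma=\sum_{\mathcal I}b_ib_i^T$ and $\ell_i(t)=b_i^T(\Gamma+tI)^{-1}b_i$. The space $V_0+\dots+V_{R-1}$ has dimension at most $2^{R+1}-2$. If $2^R\le m$, the trace of $\Gamma$ on its orthogonal complement is at most $m\sum_{r\ge R}\alpha_r\le C(m/2^R)^{3/2}$. This also bounds the sum of the eigenvalues of $\Gamma$ after the largest $2^{R+1}-2$. Hence

$$\sum_i\ell_i(t)=\operatorname{tr}\Gamma(\Gamma+tI)^{-1}\le2^{R+1}-2+Ct^{-1}(m/2^R)^{3/2}.$$

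For $mt\ge1$, let $2^R$ be the largest power of two not exceeding $m(mt)^{-2/5}$. If that number is less than one, take $R=0$. In both cases,

$$\sum_i\ell_i(t)\le Cm(mt)^{-2/5}.$$

As $3/8<2/5$, the numbers $\sum_{h\ge0}2^{3h/8}\ell_i(2^h/m)$ have average at most $C$. By Markov's inequality and monotonicity of $\ell_i$, at least half of the indices satisfy

$$\ell_i(t)\le C(mt)^{-3/8}\qquad\text{for all }t\ge1/m.\tag{0.6}$$

Take $t_0=C_0/m$, with an absolute constant $C_0\ge1$ so large that $\ell_i(t_0)\le1/64$ for these indices. Apply (B) to the corresponding vectors $(\Gamma+t_0I)^{-1/2}b_i$, and let $\mathcal J$ be the larger part. Then $|\mathcal J|\ge m/4$ and $\sum_{\mathcal J}b_ib_i^T\preceq\frac34(\Gamma+t_0I)$. Thus

$$\Theta:=t_0I+\sum_{\mathcal I\setminus\mathcal J}b_ib_i^T\succeq\tfrac14(\Gamma+t_0I).$$

Now work on the span of the $b_i$, whose dimension is at most $m$. Adding independent $N(0,t_0I)$ noise moves each of $TX$ and $TX'$ by at most $\sqrt{C_0}$ in $W$. Lemma 3 applies to the smoothed vectors, and (0.6) bounds their squared distance by

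$$C\int_{t_0}^\infty\sum_{\mathcal J}\ell_i(t)^3dt\le C\int_{t_0}^\infty m(mt)^{-9/8}dt\le C.$$

This proves (0.5).

Start with all coefficients normal. Apply (0.5) repeatedly to the set of indices whose coefficients are still normal, keeping the previously converted summands as a common independent term. The successive sizes satisfy $m_{l+1}\le3m_l/4$, so eventually all coefficients are signs. Glue the couplings. In $V_r$, the total error has $L^2$ norm at most

$$C2^{r/2}\delta_r\sum_l\min(2^r/m_l,\ m_l/2^r)^{1/4}\le C2^{r/2}\delta_r.$$

Squaring and summing over the orthogonal spaces $V_r$ finishes the proof. ∎

We return to a bounded set $M$ in a separable Hilbert space.

**Lemma 5** *Let $a_1,\dots,a_n$ be independent vectors in $(M-M)/2$, measurable with respect to a $\sigma$-field $\mathcal G$ independent of the signs. Put $D=\sum_i\varepsilon_ia_i$. Using an additional independent uniform variable, one can construct a centered Gaussian $Z$, independent of $\mathcal G$ and with the covariance of $D$, such that*

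$$E|D-Z|^2\le Cw_n(M).$$

*Proof.* Let $\Gamma$ be the covariance of $D$. Project onto a space of dimension at most $n$ that has a translate within $d_n(M)+\eta$ of all points of $M$. This moves both $N(0,\Gamma)$ and the conditional law of $D$ by at most $\sqrt n(d_n(M)+\eta)$ in $W$.

The projected set has widths no larger than those of $M$, and they vanish from index $n$ on. Apply Lemma 4 conditionally and then Lemma 2. Letting $\eta\to0$ and using $nd_n^2\le w_n$, we get

$$E\,W\big(\operatorname{Law}(D\mid\mathcal G),N(0,\Gamma)\big)^2\le Cw_n(M).$$

Choose optimal couplings measurably in $(a_i)$ [21, Corollary 5.22]. The resulting $Z$ has conditional law $N(0,\Gamma)$ given $\mathcal G$. ∎

*Proof of the upper bound in Theorem 3.* Let $(Y_i')$ be an independent copy of $(Y_i)$, with centered sum $S'$, and put $a_i=(Y_i-Y_i')/2$. The vector $(Y_i+Y_i')/2+\varepsilon_ia_i$ has the law of $Y_i$. Thus $S$ has the law of $(S+S')/2+D$, and Lemma 5 replaces $D$ by a Gaussian vector independent of $S+S'$.

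Let $\rho_h$ be the distance from the sum of $2^h$ independent copies of $S$ to its Gaussian counterpart. The same argument for $2^hn$ summands gives

$$\rho_h\le C\sqrt{w_{2^hn}}+\tfrac12\rho_{h+1}\le C2^{h/2}\sqrt{w_n}+\tfrac12\rho_{h+1}.$$

Since $\rho_h\le2^{1+h/2}\|S\|_2$, iteration yields $\rho_0\le C\sqrt{w_n}$. ∎

For the lower bounds we construct a distribution that is skewed in many orthogonal directions.

**Lemma 6** *For each $n$ there are a finitely valued $Y\in M$, finitely many orthonormal vectors $e_j$, and numbers $h_j>0$ with the following properties.*

*(i) The sum $\sum_jh_j^2$ is at least $c$ times the maximum in (0.3).*

*(ii) Let $m\ge n$, let $\tau_1,\dots,\tau_m\in[0,1]$ satisfy $\sum_i\tau_i^3\ge m/8$, and let $Y_i$ be independent copies of $Y$. Then $\sum_i\tau_i\langle Y_i-EY,e_j\rangle$ is at $W$-distance at least $ch_j$ from the centered normal law with the same variance.*

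*Proof.* Choose $y_0\in M$. Successively put

$$D_j=\sup_{y\in M}\operatorname{dist}\big(y,\operatorname{aff}(y_0,\dots,y_{j-1})\big),$$

and choose $y_j\in M$ at distance at least $D_j/2$ from this affine space. Stop if $D_j=0$. The $D_j$ are nonincreasing and $D_j\ge d_{j-1}(M)$. Orthonormalizing $v_j=y_j-y_0$ gives vectors $e_j$ with

$$\langle v_i,e_j\rangle=0\ \ (i<j),\qquad\langle v_j,e_j\rangle\ge D_j/2,\qquad\sum_{s\ge j}\langle v_i,e_s\rangle^2\le D_j^2\ \ (\text{all }i).\tag{0.7}$$

Let $h_j$ be the power of two with $h_j/2<D_j\le h_j$. For a cutoff $k\le n$, divide the indices $j\le k$ into groups on which $h_j$ is constant. The weight of a group is the sum of its $h_j^2$. Call a family of groups $G_1,\dots,G_L$, listed in index order, admissible if their sizes satisfy $2^lN_l\le2n$. We first find an admissible family whose weight is at least $c$ times the maximum in (0.3).

Keep the first group, and then keep each group that is at least twice as large as the last one kept. The groups discarded after a kept group and before the next have total weight at most $2\sum_{s\ge1}4^{-s}<1$ times its weight. So the kept groups have weight at least $w_k/2$. If $k=\lfloor\sqrt n\rfloor$ they are admissible, because $2^lN_l\le2N_l^2\le2n$.

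If $k=n$, classify a kept group of size $N$ by the integer $s\ge0$ with

$$2^{2^s}\le2n/N<2^{2^{s+1}}.$$

Each class contains at most $2^s$ groups and is therefore admissible. There are at most $C\log\log3n$ classes, so one has weight at least $cw_n/\log\log3n$.

Finally, every single group is admissible. If $D_k>0$ and all groups for the cutoff $k$ have weight at most $b$, summing their sizes gives $k\le\frac43bD_k^{-2}$. Hence some group has weight at least $\frac34kd_{k-1}^2$.

Fix the best of these families. Put $\eta=2^{-8}$, $\theta=\eta/4$ and $q=2^{-12}$. Retain each of its indices independently with probability $\theta$. For retained $j\in G_l$, give $y_j$ the mass

$$p_j=q2^{-l}/N_l\ge q/2n.$$

Give $y_0$ the remaining mass, which is at least $1-q$. This defines the law of $Y$. Set

$$I_j=\sum_{i>j,\ i\text{ retained}}p_i\langle v_i,e_j\rangle^2.$$

Write $p,h$ for the common values of $p_j,h_j$ on $G_l$. By (0.7),

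$$\sum_{j\in G_l}EI_j\le\theta h^2\sum_{s\ge l}q2^{-s}=2\theta N_lph^2.$$

Call $j$ good if it is retained and $I_j\le\eta p_jh_j^2$. These two events are independent. By Markov's inequality, $G_l$ contains on average at least $\theta N_l/2$ good indices. Fix a realization in which the good indices carry at least the fraction $\theta/2$ of the family's weight. These indices satisfy (i).

For good $j$, put $U=\langle Y-y_0,e_j\rangle$ and $\zeta=U-EU$. Then

$$|U|\le h,\qquad|EU|\le qh,\qquad EU^2\le2ph^2,\qquad EU^3\ge(1/64-\eta)ph^3.$$

It follows that $E\zeta^3\ge(1/64-\eta-10q)ph^3\ge cph^3$.

Let $X$ be the sum in (ii), coupled in any way with its normal counterpart $Z$. We have $EX^3\ge cmph^3$. Since $mp\ge q/2$, also $EX^4+EZ^4\le C(mph^2)^2$. Therefore

$$cmph^3\le E(X^3-Z^3)\le\|X-Z\|_2\,\|X^2+XZ+Z^2\|_2\le Cmph^2\|X-Z\|_2.$$

This proves (ii). ∎

Taking $m=n$ and $\tau_i=1$, and summing over the orthonormal directions $e_j$, proves (0.3). This completes the proof of Theorem 3.

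*Proof of Theorem 1.* Choose a countable subclass dense in $\mathcal F$ for the norm of $L^2(\sum_iP_i)$. The couplings of $S_n$ and $K_n$ on this subclass form a weakly compact convex set. Each mean square error is an affine continuous function on that set, because the marginals are fixed and square integrable. Any coupling of finitely many coordinates extends to the whole subclass by gluing.

The minimax theorem [19] now gives

$$\min_{\text{couplings}}\ \sup_fE|S_n(f)-K_n(f)|^2=\sup_\pi W_{L^2(\pi)}(S_n,K_n)^2,$$

where $\pi$ ranges over finitely supported probabilities on the subclass. By Theorem 3 and (0.2), the right side is at most $C\Lambda_n(\mathcal F)$. Adjoin the $x_i$ and $B_i$ through their conditional laws. The bound extends to $\mathcal F$ by $L^2$ continuity.

For the converse, use (0.2) to choose $\pi$ with $w_k(M_\pi)\ge c\Lambda_k(\mathcal F)$, where $k=\lfloor\sqrt n\rfloor$ or $k=n$. Apply (0.3) to $M_\pi$, and lift the resulting finitely supported law to $\mathcal X$. The supremum of the errors over $\mathcal F$ is at least their $\pi$-average. ∎

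*Proof of Theorem 2.* For a dyadic block $J$ of at least two integers, let $\chi_J$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Put

$$\tau_J(k)=\frac2{|J|}\sum_{i\le k}\chi_J(i).$$

This function takes values in $[0,1]$ and vanishes outside $J$.

For the upper bound, let $N$ be the power of two in $[n,2n)$. By the same minimax argument, it suffices to bound the average error under a probability $\pi$ on $\{1,\dots,N\}\times\mathcal F_0$, with $\mathcal F_0$ finite. By continuity we may assume that all its weights are positive.

Start with $N$ independent copies of the vector $(f(x_1)-Pf)_{f\in\mathcal F_0}$. Couple their sum $D_0$ with its Gaussian counterpart $Z_0$ by Theorem 3, using the norm given by the second marginal of $\pi$.

Then visit the dyadic blocks in order of decreasing length. In a block $J$, pair corresponding positions of the two halves, and exchange the entries of each pair according to a fresh fair sign. Let $D_J$ be half the difference between the resulting left and right sums. Apply Lemma 5, with $\mathcal G$ generated by all earlier steps and with the norm given by the weights $\pi_J(f)=\sum_{k\in J}\pi(k,f)$. By (0.2), the resulting $Z_J$ satisfies

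$$\sum_f\pi_J(f)\,E|D_J(f)-Z_J(f)|^2\le C\Lambda_n(\mathcal F)\sum_f\pi_J(f).$$

The error $D_0-Z_0$ satisfies the analogous bound, since $w_N\le2w_n$.

The final array is still independent and identically distributed. Later exchanges alter neither $D_0$ nor any previously constructed $D_J$. Its partial sums are therefore

$$S_k=\frac kND_0+\sum_J\tau_J(k)D_J.$$

The vectors $Z_0,Z_J$ are independent Gaussian vectors with the covariances of $D_0,D_J$. Substituting them in this formula gives a version of $(K_k)$. Each $D_J-Z_J$ has conditional mean zero given the earlier steps, so for each $f$ the errors are orthogonal. Each level contributes at most $C\Lambda_n(\mathcal F)$ to the $\pi$-average, and there are $1+\log_2N$ levels.

For the lower bound, choose $\pi$ on $\mathcal F$ with $w_k(M_\pi)\ge c\Lambda_k(\mathcal F)$ for $k=\lfloor n^{1/4}\rfloor$. Take $P$ from Lemma 6, applied to $M_\pi$ with $\lfloor\sqrt n\rfloor$ in place of $n$. Then $\sum_jh_j^2\ge c\Lambda_{\lfloor n^{1/4}\rfloor}(\mathcal F)$.

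Now let $N$ be the largest power of two not exceeding $n$. Under any coupling, Bessel's inequality gives

$$\frac1N\sum_{k\le N}E|S_k-K_k|_{L^2(\pi)}^2\ge\frac1N\sum_{J,j}\frac1{|J|}E\Big\langle\sum_k\chi_J(k)(S_k-K_k),e_j\Big\rangle^2.$$

Summation by parts yields

$$\sum_k\chi_J(k)S_k=-\frac{|J|}2\sum_{i\in J}\tau_J(i-1)(Y_i-EY).$$

The weights $\tau_J(i-1)$ have average $1/2$, so their cubes have average at least $1/8$. By Lemma 6, each pair $(J,j)$ with $|J|\ge\sqrt n$ contributes at least $c|J|h_j^2/N$. Each such level thus contributes at least $c\sum_jh_j^2$, and there are at least $c\log n$ of these levels. ∎
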